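\documentclass[final,conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathcal R}
\newcommand{\V}{\mathcal V}
\newcommand{\bigO}{\mathcal O}
\newcommand{\RR}{\mathbb R}
\newcommand{\e}{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Single Potential for Lazy Lagrangians with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the regret and constraint violation bounds of Anderson, Iosifidis and Leith for their Lazy Lagrangians with Predictions (LLP) algorithm. The original proof treats the multipliers as a second online learner and needs an optimistic regret theorem for it. We use instead that each multiplier is the gradient of a quadratic penalty at the predicted constraint total. Adding this penalty to the primal optimality gap gives a potential in whose increment the multiplier cancels, and one telescoping sum yields both bounds. The proof also halves the coefficient of the constraint-value prediction errors. The $\bigO(T^{\frac{3-\beta}{4}})$ regret and $\bigO(T^{\frac{1+\beta}{2}})$ violation rates for $\beta\in[1/2,1)$, and the $\bigO(1)$ regret under perfect predictions, follow in a few lines.
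\end{abstract}

\section{Introduction}

In online convex optimization (OCO) \cite{zinkevich}, a learner commits to a point $x_t$ of a convex set $\X\subset\RR^N$ and only then sees the convex cost $f_t$ of round $t$. Its \emph{regret} against a benchmark $x^\star$ is
\begin{equation*}
\R_T=\textstyle\sum_{t=1}^T\big(f_t(x_t)-f_t(x^\star)\big).
\end{equation*}
In \emph{constrained} OCO each round also reveals a map $g_t:\X\to\RR^d$ with convex components, and the learner must limit the \emph{violation}
\begin{equation*}
\V_T=\Big\|\Big[\textstyle\sum_{t=1}^T g_t(x_t)\Big]_+\Big\|.
\end{equation*}
The two cannot always be made sublinear together if $x^\star$ is feasible only on average \cite{mannor}. The benchmark is therefore taken from
\begin{equation*}
\X_T=\{x\in\X \mid g_t(x)\preceq0,\ \forall t\le T\}.
\end{equation*}

Anderson, Iosifidis and Leith \cite{llp} designed the LLP algorithm for a learner that has untrusted predictions of the next cost and constraint. Their main theorem bounds $\R_T$ and $\V_T$ by the realized prediction errors, with no Slater condition and no knowledge of $T$. Its proof analyzes a primal and a dual learner separately and then joins the two analyses. The dual update, however, has a simple closed form. This suggests the question: \emph{can the guarantees of LLP be read directly from its updates, without a regret analysis of the multipliers?}

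\subsection{Related Work}

The proof in \cite{llp} is the only one of this theorem that we know.\footnote{A journal version appeared as \cite{llp-ton}. We have not consulted it; all numbering and comparisons refer to \cite{llp}.} It starts from the regret bound for optimistic Follow-The-Regularized-Leader (FTRL) \cite{mohri}, applied to the multipliers. Since their domain is unbounded, that bound is proved anew in \cite[Lemma 5]{llp}. This takes a second prescient sequence, an induction over two interleaved sequences, time-varying norms, and a perturbation lemma from \cite{mcmahan}. The primal part uses the perturbation lemma again, the Be-the-Leader lemma \cite{cbl}, and a summation lemma from \cite{auer}. The parts are joined twice: with dual comparator zero for the regret, and with a maximizing comparator for the violation.

The ingredients of our proof have their own history. Cancelling a multiplier against the drift of a quadratic function is the drift-plus-penalty method \cite{neely-book,neely-yu}. The function $\|[s]_+\|^2/2$ is the potential of regret matching \cite{hart}, whose predictive version is connected to optimistic FTRL in \cite{farina}. Closest to our dual step is the work of D'Orazio and Huang \cite[proof of Theorem 1]{dorazio}, who expand a smooth potential around a \emph{predicted} point. Inequality \eqref{drift} below is their computation, with the linear term kept instead of discarded by a Blackwell condition. The primal half of our potential is the Be-the-Leader argument in telescoped form, cf.\ \cite{mcmahan}.

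Sinha and Vaze \cite{sinha} also bound the sum of the regret and a potential. With an exponential potential they obtain $\bigO(\sqrt T)$ regret and $\bigO(\sqrt T\log T)$ violation, which is better than the worst-case rates of LLP. Their method has been extended to predictions \cite{lekeufack}, unknown horizons \cite{sarkar} and stochastic constraints \cite{yu}. These results concern other algorithms and do not give the bounds for LLP.

\subsection{Contributions}

Theorem \ref{thm1} is the main theorem of \cite{llp}, for the same algorithm and every non-increasing dual step, with one constant improved from $1$ to $1/2$. Its proof uses each of the three updates of LLP once and invokes no result from online learning. The dual regret theorem, its auxiliary sequence and the dual comparator are no longer needed; see Table \ref{tab}. We keep the estimate of the distance between played and prescient actions, and prove it by comparing two slopes. Corollary \ref{cor} and Theorem \ref{thm2} then recover the growth rates. We do not treat the variants of LLP in \cite[Secs.\ IV--V]{llp}.

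\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}p{0.19\columnwidth}p{0.39\columnwidth}p{0.31\columnwidth}@{}}
\toprule
\textbf{Step} & \textbf{Proof in \cite{llp}} & \textbf{This proof}\\
\midrule
Multipliers & Optimistic FTRL theorem on an unbounded set & One tangent plane\\
Prescient actions & Be-the-Leader on regularized Lagrangians & $z_{t-1}$ compared with $z_t$\\
$\|x_t-z_t\|$ & Perturbation and summation lemmas & Slopes at the two ends of a segment\\
Conclusion & Two passes; maximization over a dual comparator & One telescoping sum\\
\bottomrule
\end{tabular}
\smallskip
\caption{The two proofs of Theorem \ref{thm1}.}
\label{tab}
\end{table}

\subsection{Assumptions and Notation}

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $[\cdot]_+$ is the componentwise positive part, and $h_{1:t}=\sum_{i=1}^t h_i$. We write $c_t$ for a subgradient of $f_t$ at $x_t$, and $\nabla g$ for the $d\times N$ Jacobian of $g$. As in \cite{llp}, the Jacobians below are assumed to exist; the Appendix also covers kinks.

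\noindent\textbf{A1}. $\X$ is convex and compact, and lies in the ball $\|x\|\le D$.

\noindent\textbf{A2}. Each $f_t$ is convex and $L_f$-Lipschitz, with $\|c_t\|\le L_f$. Each map $g_t$ has convex components, is $L_g$-Lipschitz, and satisfies $\|g_t\|\le G$ on $\X$.

\noindent\textbf{A3}. Before round $t$ the learner has predictions $\tilde c_t$ of $c_t$, $\tilde g_t(\cdot)$ of $g_t(\cdot)$, and $v_t$ of the next constraint value. The last is written $\tilde g_t(\tilde x_t)$ in \cite{llp}.

\noindent\textbf{A4}. The errors $\e_t\triangleq c_t-\tilde c_t$ and $\delta_t\triangleq\nabla g_t(x_t)-\nabla\tilde g_t(x_t)$ satisfy $\|\e_t\|\le E_m$ and $\|\delta_t\|\le\Delta_m$, and $\|v_t\|\le G$.

The constants $G,E_m,\Delta_m$ are needed only for the rates.

\subsection{Paper Organization}

Section \ref{sec:llp} recalls LLP and proves its two bounds. Section \ref{sec:rates} derives the rates, and Sec.\ \ref{sec:concl} concludes. The Appendix proves the one lemma we use, and gives examples concerning the conventions and the improved constant.

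\section{The LLP Algorithm}\label{sec:llp}

Fix $\sigma>0$ and dual steps $a_0\ge a_1\ge\dots>0$, which may depend on the data. LLP maintains multipliers $\lambda_t$, played actions $x_t$, and \emph{prescient} actions $z_t$ that are computed once $f_t$ and $g_t$ are known. Its primal regularizers are $r_t(x)=\sigma_t\|x-x_t\|^2/2$, where
\begin{equation}
\sigma_t=\sigma\big(\sqrt{h_{1:t}}-\sqrt{h_{1:t-1}}\big),\quad h_t=\|\e_t+\delta_t^\top\lambda_t\|.\label{reg}
\end{equation}
Thus $\sigma_t\ge0$ and $\sigma_{1:t}=\sigma\sqrt{h_{1:t}}$. Starting from $P_0=0$ and $S_0=0$, define the accumulated Lagrangian and the constraint total by
\begin{align*}
P_t(x)&=P_{t-1}(x)+r_t(x)+c_t^\top x+\lambda_t^\top g_t(x),\\
S_t&=S_{t-1}+g_t(z_t).
\end{align*}
Round $t$ consists of the updates
\begin{align}
\lambda_t&=a_{t-1}[S_{t-1}+v_t]_+,\label{dual}\\
x_t&\in\arg\min_{x\in\X}\big\{P_{t-1}(x)+\tilde c_t^\top x+\lambda_t^\top\tilde g_t(x)\big\},\label{primal}\\
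z_t&\in\arg\min_{x\in\X}P_t(x).\label{prescient}
\end{align}
These are the updates of \cite{llp}, with terms constant in $x$ omitted and the dual update in the closed form given in \cite[Sec.\ III-C]{llp}. The quantity $\phi_{0:t}$ of that paper is $1/a_t$.

\textbf{Conventions}. We make explicit three conventions on which the proof in \cite{llp} also relies. The Appendix shows that the original statement is false if any one of them is dropped.

\noindent\textbf{C1}. Update \eqref{dual} holds for $t=1$ too. The start $\lambda_1=0$ of \cite{llp} is the case $v_1=0$, the zero first prediction assumed in \cite[Lemma 5]{llp}.

\noindent\textbf{C2}. If $x_t$ minimizes $P_t$, then $z_t=x_t$. This matters only while $h_{1:t}=0$, since afterwards the minimizer is unique.

\noindent\textbf{C3}. $L_g$ is a Lipschitz constant of the vector map $g_t$. If it is only one of each component, as in the wording of \cite[A2]{llp}, it must be replaced by $\sqrt d\,L_g$.

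\textbf{Performance}. The guarantee of LLP is the following.

\begin{mdframed}[innerrightmargin=5pt,innerleftmargin=5pt]
\begin{theorem}\label{thm1}
Let $\xi_t\triangleq\|g_t(z_t)-v_t\|$ and
\begin{equation*}
B_T\triangleq2\Big(\sigma D^2+\frac{L_f}{\sigma}\Big)\sqrt{h_{1:T}}+\frac12\sum_{t=1}^Ta_{t-1}\xi_t^2.
\end{equation*}
Under \textbf{A1}--\textbf{A3}, for all $T\ge1$ and $x^\star\in\X_T$, LLP satisfies
\begin{align*}
&\textbf{(a)}\ \ \R_T\le B_T,\\
&\textbf{(b)}\ \ \V_T\le\sqrt{\frac{2(B_T-\R_T)}{a_{T-1}}}+\frac{2L_g}{\sigma}\sqrt{h_{1:T}}.
\end{align*}
\end{theorem}
\end{mdframed}

\textbf{Discussion}. Theorem 1 of \cite{llp} is this statement with $1$ in place of the $1/2$ in $B_T$. It follows from ours because both bounds increase with $B_T$. The factor $1/2$ cannot be lowered in \textbf{(b)}; see the Appendix.

The idea of the proof is that $\lambda_t$ has two roles. In $P_t$ it is the price of $g_t(z_t)$. In \eqref{dual} it is the gradient, at the predicted total $S_{t-1}+v_t$, of the penalty $a_{t-1}\Phi$, where
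\begin{equation*}
\Phi(s)\triangleq\tfrac12\|[s]_+\|^2.
\end{equation*}
So the amount $\lambda_t^\top g_t(z_t)$ is taken from the gap $P_t(x^\star)-P_t(z_t)$ and, up to the prediction error, is added to the penalty. We therefore follow the sum of the two.

\subsection{Regret Bound}

Define the potential by $W_0=0$ and
\begin{equation*}
W_t\triangleq P_t(x^\star)-P_t(z_t)+a_{t-1}\Phi(S_t).
\end{equation*}
We bound its increment and sum over the rounds. Update \eqref{primal} enters only through the next lemma, a form of \cite[Lemma 2]{llp} that we prove directly in the Appendix.

\begin{lemma}\label{lem}
In every round, $\|x_t-z_t\|\le2\sigma_t/\sigma^2$.
\end{lemma}

The scalar function $[s]_+^2/2$ has derivative $[s]_+$, which is non-decreasing and $1$-Lipschitz. Integrating in each coordinate gives, for all $w,y\in\RR^d$,
\begin{equation*}
0\le\Phi(w)-\Phi(y)-[y]_+^\top(w-y)\le\tfrac12\|w-y\|^2.
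\end{equation*}
Take $y=S_{t-1}+v_t$. Use the upper bound at $w=S_t$, where $\|w-y\|=\xi_t$, and subtract the lower bound at $w=S_{t-1}$. By \eqref{dual},
\begin{equation}
a_{t-1}\big(\Phi(S_t)-\Phi(S_{t-1})\big)\le\lambda_t^\top g_t(z_t)+\tfrac12a_{t-1}\xi_t^2.\label{drift}
\end{equation}
Since $z_{t-1}$ minimizes $P_{t-1}$ and the steps do not increase,
\begin{equation*}
W_{t-1}\ge P_{t-1}(x^\star)-P_{t-1}(z_t)+a_{t-1}\Phi(S_{t-1});
\end{equation*}
for $t=1$ both sides are zero. Subtract this from $W_t$ and apply \eqref{drift}. The two terms $\lambda_t^\top g_t(z_t)$ cancel, leaving
\begin{align*}
W_t-W_{t-1}\le{}&r_t(x^\star)-r_t(z_t)+\lambda_t^\top g_t(x^\star)\\
&+c_t^\top(x^\star-z_t)+\tfrac12a_{t-1}\xi_t^2.
\end{align*}
Here $r_t(x^\star)\le2D^2\sigma_t$, $r_t(z_t)\ge0$ and $\lambda_t^\top g_t(x^\star)\le0$. Adding $f_t(x_t)-f_t(x^\star)\le c_t^\top(x_t-x^\star)$, and then using Lemma \ref{lem}, we get
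\begin{align*}
&f_t(x_t)-f_t(x^\star)+W_t-W_{t-1}\\
&\qquad\le2D^2\sigma_t+c_t^\top(x_t-z_t)+\tfrac12a_{t-1}\xi_t^2\\
&\qquad\le2\big(D^2+L_f/\sigma^2\big)\sigma_t+\tfrac12a_{t-1}\xi_t^2.
\end{align*}
The sum over $t\le T$ is $\R_T+W_T\le B_T$. As $z_T$ minimizes $P_T$, we have $W_T\ge a_{T-1}\Phi(S_T)$, and hence
\begin{equation}
\R_T+\frac{a_{T-1}}{2}\big\|[S_T]_+\big\|^2\le B_T.\label{key}
\end{equation}
This proves Theorem \ref{thm1}\textbf{(a)}.

\subsection{Constraint Violation Bound}

The map $s\mapsto\|[s]_+\|$ is $1$-Lipschitz, so \textbf{A2} and Lemma \ref{lem} give
\begin{align}
\V_T&\le\big\|[S_T]_+\big\|+L_g\textstyle\sum_{t=1}^T\|x_t-z_t\|\notag\\
&\le\big\|[S_T]_+\big\|+(2L_g/\sigma)\sqrt{h_{1:T}}.\label{viol}
\end{align}
Bounding $\|[S_T]_+\|$ by \eqref{key} proves Theorem \ref{thm1}\textbf{(b)}.\hfill$\square$

\section{Convergence Rates}\label{sec:rates}

We now assume \textbf{A1}--\textbf{A4} and use the dual step of \cite{llp}, with parameters $a>0$ and $\beta\in[0,1)$:
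\begin{equation}
a_t=\frac{a}{\max\Big\{\sqrt{4G^2+\sum_{i=1}^t\xi_i^2},\ t^\beta\Big\}}.\label{step}
\end{equation}
It is non-increasing, so Theorem \ref{thm1} applies. Note also that $\xi_t\le2G$ and $-\R_t\le2DL_ft$.

\subsection{Perfect Predictions}

We leave $\xi_1$ unrestricted, so that the start $\lambda_1=0$ is covered.

\begin{corollary}\label{cor}
If $\e_t=0$ and $\delta_t=0$ for all $t$, and $\xi_t=0$ for $t\ge2$, then $\R_T=\bigO(1)$ and $\V_T=\bigO(T^{\frac{1+\beta}{2}})$.
\end{corollary}

Here $h_{1:T}=0$, $B_T=a_0\xi_1^2/2$ and $1/a_{T-1}=\bigO(T^\beta)$. Both claims follow by substitution in Theorem \ref{thm1}.

\subsection{Worst-Case Predictions}

The next statement contains \cite[Theorem 2]{llp}, which assumes $\xi_t=2G$ in every round.

\begin{mdframed}[innerrightmargin=5pt,innerleftmargin=5pt]
\begin{theorem}\label{thm2}
If $\beta\ge1/2$, then for any predictions obeying \textbf{A4}, LLP with step \eqref{step} satisfies
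\begin{equation*}
\R_T=\bigO\big(T^{\frac{3-\beta}{4}}\big),\qquad\V_T=\bigO\big(T^{\frac{1+\beta}{2}}\big).
\end{equation*}
If $\beta<1/2$ and $\sum_{i=1}^t\xi_i^2=\Omega(t)$, then
\begin{equation*}
\R_T=\bigO\big(T^{\frac58}\big),\qquad\V_T=\bigO\big(T^{\frac34}\big).
\end{equation*}
\end{theorem}
\end{mdframed}

\subsection{Proof of Theorem \ref{thm2}}

Let $\gamma=\max\{\beta,1/2\}$. In both cases $a_t=\Theta(t^{-\gamma})$, so $\sum_{i=1}^ta_{i-1}\xi_i^2=\bigO(t^{1-\gamma})$. We have $h_t\le E_m+\Delta_m\|\lambda_t\|$, and \eqref{dual} gives the crude bound $\|\lambda_t\|\le a_0Gt$. Thus $h_{1:t}=\bigO(t^2)$ and $B_t-\R_t=\bigO(t)$.

Since $\X_T\subseteq\X_t$, inequality \eqref{key} holds at each horizon $t\le T$. It gives $\|[S_t]_+\|=\bigO(t^{\frac{1+\gamma}{2}})$, with a constant independent of $T$. By \eqref{dual} again,
\begin{equation*}
\|\lambda_{t+1}\|\le a_t\big(\|[S_t]_+\|+G\big)=\bigO\big(t^{\frac{1-\gamma}{2}}\big),
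\end{equation*}
and so $\sqrt{h_{1:T}}=\bigO(T^{\frac{3-\gamma}{4}})$. Finally, $1-\gamma\le\frac{3-\gamma}{4}\le\frac{1+\gamma}{2}$. Therefore Theorem \ref{thm1}\textbf{(a)} yields $\R_T=\bigO(T^{\frac{3-\gamma}{4}})$, and \eqref{viol} yields $\V_T=\bigO(T^{\frac{1+\gamma}{2}})$.\hfill$\square$

\section{Conclusions}\label{sec:concl}

The regret bound, the violation bound and the growth of the multipliers of LLP all come from \eqref{key}. That inequality needs no regret guarantee for the dual update. It holds because the multiplier that prices the constraint is also the gradient of a smooth penalty, so that it cancels when the penalty is added to the primal gap.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem}}

Let $u=z_t-x_t$ and $p(s)=P_t(x_t+su)$ for $s\in[0,1]$. The function $p$ is convex and Lipschitz, so its one-sided slopes $p'(0)$ and $p'(1)$ exist. Now $P_t$ is the objective of \eqref{primal} plus
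\begin{equation*}
\psi(x)=r_t(x)+\e_t^\top x+\lambda_t^\top\big(g_t(x)-\tilde g_t(x)\big),
\end{equation*}
and $\nabla\psi(x_t)=\e_t+\delta_t^\top\lambda_t$ has norm $h_t$. Since $x_t$ solves \eqref{primal}, we have $p(s)-p(0)\ge\psi(x_t+su)-\psi(x_t)$, and so
\begin{equation}
p'(0)\ge-h_t\|u\|.\label{slope}
\end{equation}
If $h_{1:t}=0$, this gives $p(0)\le p(1)$. Then $x_t$ minimizes $P_t$, and $u=0$ by \textbf{C2}. Otherwise, note that $p$ is smallest at $s=1$ and that $p(s)-\sigma_{1:t}\|u\|^2s^2/2$ is convex. Hence
\begin{equation*}
0\ge p'(1)\ge p'(0)+\sigma_{1:t}\|u\|^2.
\end{equation*}
Together with \eqref{slope} and \eqref{reg}, this gives
\begin{equation*}
\|u\|\le\frac{h_t}{\sigma\sqrt{h_{1:t}}}\le\frac{2h_t}{\sigma\big(\sqrt{h_{1:t}}+\sqrt{h_{1:t-1}}\big)}=\frac{2\sigma_t}{\sigma^2}.\tag*{$\square$}
\end{equation*}

\subsection{Non-differentiable Constraints}

Differentiability was used only for \eqref{slope}. Suppose instead that the components of $\tilde g_t$ are convex and Lipschitz. Every term of \eqref{primal} then extends to a finite convex function on $\RR^N$. For such functions and the indicator of $\X$, the subdifferential of the sum is the sum of the subdifferentials \cite[Theorem 23.8]{rock}. Hence $\tilde g_t$ has a linearization at $x_t$ that can replace it in \eqref{primal} while $x_t$ remains a minimizer.

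Let $\nabla\tilde g_t(x_t)$ be the slope of that linearization, and let the rows of $\nabla g_t(x_t)$ be any subgradients. After the replacement $\psi$ is convex and has subgradient $\e_t+\delta_t^\top\lambda_t$ at $x_t$. So \eqref{slope} still holds, and the rest of the proof is unchanged.

\subsection{The Conventions and the Constant}

All four examples have $T=1$, $\X=[0,1]$, $D=\sigma=a_0=1$, $x^\star=0$, $\lambda_1=0$, $\tilde c_1=0$ and $\tilde g_1=g_1$. The objective of \eqref{primal} is then constant, and we take $x_1=1$. In the first three $\xi_1=0$, so bound \textbf{(b)} coincides with that of \cite{llp}.

\emph{Without} \textbf{C1}. Let $f_1=0$, $g_1(x)=x$ and $v_1=z_1=1$. Then $h_1=\xi_1=\R_1=0$, so the bound is $0$, whereas $\V_1=1$.

\emph{Without} \textbf{C2}. Take the same functions with $v_1=z_1=0$. Again the bound is $0$ and $\V_1=1$.

\emph{Without} \textbf{C3}. Let $f_1(x)=x$, $g_1(x)=(x,\dots,x)\in\RR^{25}$ and $v_1=0$. Then $h_1=1$, $P_1(x)=(x^2+1)/2$, $z_1=0$, $B_1=4$ and $\R_1=1$. With the componentwise constant $L_g=1$ the bound is $\sqrt6+2<5=\V_1$.

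\emph{The factor $1/2$.} Let $f_1=0$, $g_1(x)=x$ and $v_1=0$, with all conventions in force. Then $z_1=1$, $h_1=\R_1=0$, $\xi_1=1$ and $B_1=1/2$. Both sides of \textbf{(b)} equal $1$, so \textbf{(b)} fails with any smaller factor.

\end{document}
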